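\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,fullpage}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\He}{\mathrm{He}}
\title{A Note on Non-negative Polynomials Which Are Almost Orthogonal to Every Sum of Squares}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether a non-negative polynomial must correlate, under the Gaussian measure, with some sum of squares of comparable degree. It need not. We construct non-negative polynomials of degree $2d$ whose correlation with every sum of squares of degree $2d$ is $e^{-\Omega(d)}$, which is optimal. The correlation can stay as small as $2e^{-\sqrt d}$ when the squares are allowed degree $d^{1+c}$, for an absolute constant $c>0$. On the other hand, a single square of degree $O(d^{3/2})$ achieves any fixed relative error, in any number of variables. To prove the lower bounds, we show that a plane wave is slightly easier to sandwich by polynomials in $L^2$ than to approximate in $L^4$, and we then amplify this gap.
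\end{abstract}

\section{Introduction}
Since the work of Hilbert \cite{Hilbert} and Motzkin \cite{Motzkin}, we have known that non-negative polynomials need not be sums of squares. Blekherman \cite{Blekherman} measured the difference between the two cones by volume. Potechin and Yang \cite{PY}, motivated by property testing, measured it by distance in $L^2$ of the Gaussian measure. They showed that a generalized Motzkin polynomial of degree $d$ is at distance at least $d^{-O(d^4)}$ from the sums of squares, and they asked for a better constant.

Their choice of distance suggests a question at the opposite extreme. Two non-zero non-negative polynomials always have a positive Gaussian inner product, so we might expect that a sum of squares can always capture a fixed part of a non-negative polynomial. Is this so, or can a non-negative polynomial be almost orthogonal to all sums of squares? If it can, how much must we raise the degree of the squares to repair this?

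Volume bounds do not settle the matter. At fixed degree the volume gap grows with the number of variables, while the correlation stays bounded below (Theorem \ref{upper}). Approximation by sums of squares of higher degree was studied by Lasserre and Netzer \cite{Lasserre,LN}, and recently by Klep, Magron and Sch\"otz \cite{KMS} and by Gribling, de Klerk and Vera \cite{GKV}. These works use other norms, and their degree bounds depend on the number of variables. We know of no earlier result which keeps the Gaussian distance between the cones from tending to $0$ as the degree grows.

This work is also related to the heat-smoothing conjecture of Mendel and Naor \cite{MN}. Our upper bound adapts an argument of Eskenazis and Ivanisvili \cite{EI} on that problem, and it would be linear in $d$ if the conjecture held in Gaussian $L^{4/3}$. The conjecture was recently disproved for $1<p<2$ (see \cite{Heat} and the note credited there). We do not use this result and claim no credit for it, although the $L^{4/3}$ half of our construction is of the same kind. That result is about linear approximation. Here we must also keep a polynomial non-negative on all of $\R^n$, control every sum of squares, and obtain a polynomial gap in the degree.

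\subsection{Results and Outline}
Let $\Sigma_D$ be the cone of sums of squares of real polynomials of degree at most $D$. For a non-zero non-negative polynomial $f$, define
\[
\rho_D(f)=\max_{s\in\Sigma_D,\ s\ne0}\frac{\langle f,s\rangle}{\|f\|\,\|s\|},
\]
where the inner product and the norm are Gaussian. The distance from $f$ to $\Sigma_D$ is $\|f\|\sqrt{1-\rho_D(f)^2}$. Our main result is as follows.

\begin{theorem}\label{main}
There is an absolute constant $C$ such that for all $d\ge1$ and $K\ge2$, there is a non-zero non-negative polynomial $f$ of degree at most $2d$, in at most $K^Cd$ variables, with
\[
\rho_{Kd}(f)\le 2\exp(-d/K^C).
\]
\end{theorem}

We complement it with two bounds which hold in any number of variables.

\begin{theorem}\label{upper}
Let $f$ be a non-negative polynomial of degree at most $2d$ with $\|f\|=1$.
\begin{enumerate}
\item $\langle f,1\rangle\ge 9^{-d}$.
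\item For all $\epsilon\in(0,1)$, there is a polynomial $g$ of degree $O(d^{3/2}\epsilon^{-6}\log(6/\epsilon))$ with $\|f-g^2\|\le\epsilon$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor}
Let $f$ range over non-negative polynomials of norm $1$ and degree at most $2d$, in any number of variables.
\begin{enumerate}
\item For $d\ge2$, the supremum of the distance from $f$ to $\Sigma_d$ is $1-e^{-\Theta(d)}$.
\item For fixed $\epsilon\in(0,1)$, the least $D$ such that every $f$ is within $\epsilon$ of $\Sigma_D$ is $\Omega(d^{1+c})$ and $O(d^{3/2})$, where $c>0$ is an absolute constant.
\end{enumerate}
\end{corollary}

The idea is that the norm of $g^2$ is governed by the $L^4$ norm of $g$, while a non-negative polynomial only has to be controlled in $L^2$. The wave $e^{i\omega x}$ can be enclosed between polynomials of degree $1.8\omega^2$ which are close in $L^2$, but it has almost no correlation with polynomials of degree $1.9\omega^2$ which are bounded in $L^4$. We widen this gap by feeding waves into waves.

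Section \ref{prelim} sets up notation. As a warm-up, Section \ref{warm} proves Theorem \ref{upper}. Section \ref{base} shows how a function with such a gap, which we call a phase, gives a non-negative polynomial with correlation at most $3/4$. Section \ref{phases} constructs phases. Section \ref{product} makes the correlation exponentially small and draws a consequence for property testing.

\section{Preliminaries}\label{prelim}
We use the following conventions.
\begin{enumerate}
\item On $\R^n$, expectations and the norms $\|\cdot\|_q$ are with respect to $\mathcal N(0,Id)$. On the torus they are with respect to the uniform measure. We write $\|\cdot\|$ for $\|\cdot\|_2$.
\item Degree bounds may be real numbers.
\item $\He_k$ is the monic Hermite polynomial of degree $k$, and $h_k=\He_k/\sqrt{k!}$.
\item Copies of a function are always placed on disjoint sets of variables, which we call blocks.
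\end{enumerate}
The cone $\Sigma_D$ is closed. Integrating out a variable preserves $\Sigma_D$ and does not increase the norm, so unused variables do not change $\rho_D(f)$. By hypercontractivity, $\|g\|_4\le 3^{k/2}\|g\|$ for real polynomials of degree at most $k$.

We need a version of the sandwiching polynomials used in pseudorandomness \cite{Bazzi,GMRTV}.

\begin{definition}
For a bounded function $u:\R^n\to\mathbb C$, let $\sigma_S(u)$ be the minimum of $\|r\|$ over complex polynomials $p$ and real polynomials $r$, both of degree at most $S$, such that $|u-p|\le r$ everywhere.
\end{definition}

The minimum is attained by compactness.

\begin{proposition}\label{facts}\
\begin{enumerate}
\item $\sigma_S$ is a seminorm, $\sigma_S(\bar u)=\sigma_S(u)$, and $\sigma_S(u)\le\sup|u|$.
\item If $u_1,\dots,u_k$ are on different blocks and $|u_j|\le1$, then
$1+\sigma_{S_1+\dots+S_k}(\prod_j u_j)\le\prod_j(1+\sigma_{S_j}(u_j))$.
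\item If $|u-P|\le R$ for bounded functions $P,R$, then $\sigma_S(u)\le\|R\|+\sigma_S(P)+2\sigma_S(R)$.
\end{enumerate}
\end{proposition}
\begin{proof}
The first statement is immediate. For the second, $|\prod u_j-\prod p_j|\le\prod(1+r_j)-1$, and norms multiply across blocks. For the third, if $|P-p|\le r$ and $|R-p'|\le r'$ with $p'$ real, then $|u-p|\le r+p'+r'$ and $\|p'\|\le\|R\|+\|r'\|$.
\end{proof}

\begin{definition}
A function $\psi\in L^{4/3}$ is a $T$-tail if $E[\psi g]=0$ for every polynomial $g$ of degree at most $T$.
\end{definition}

By considering monomials, we see that a product of $k\ge1$ $T$-tails on different blocks is a $kT$-tail. It remains one when multiplied by an $L^{4/3}$ function of further variables.

\begin{definition}\label{phase}
Let $\kappa(0)=0$ and $\kappa(l)=4^{|l|-1}$ for integers $l\neq0$, so that $\kappa(l)\ge l^2$. A continuous function $\Theta:\R^n\to\R$ is an $(S,T,\epsilon)$-phase if:
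\begin{enumerate}
\item[(P1)] $\Theta \bmod 2\pi$ has a density in $[1-\epsilon,1+\epsilon]$ with respect to the uniform measure.
\item[(P2)] $\sigma_{t\kappa(l)S}(e^{il\Theta})\le\epsilon t^{-10}$ for all integers $l\ge1$ and all real $t\ge1$.
\item[(P3)] There is a $T$-tail $\psi$ with $\|e^{i\Theta}-\psi\|_{4/3}\le\epsilon$.
\end{enumerate}
\end{definition}

\begin{remark}
Section \ref{base} uses (P2) only for $l=t=1$. The other cases let us compose phases repeatedly without accumulating error.
\end{remark}

\section{Approximating a non-negative polynomial by a square}\label{warm}
Let $U_w$ be the operator which multiplies Hermite polynomials of total degree $k$ by $w^k$. We use the following case of complex hypercontractivity \cite{Weissler,Epperson}: in every dimension, $\|U_wv\|_4\le\|v\|_4$ for all polynomials $v$ and all $w$ in the lens
$\Omega=\{w:|\arg\frac{1-w}{1+w}|<\pi/3\}$.

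\begin{proof}[Proof of Theorem \ref{upper}]
By H\"older's inequality, $1=\|f\|^3\le\|f\|_1\|f\|_4^2\le9^d\|f\|_1$. This proves the first statement.

For the second, let $u=\sqrt f$, so $\|u\|_4=1$. Let $w=1-\delta\in(0,1)$ and let $x,x'$ be $w$-correlated Gaussians. Since $|\sqrt a-\sqrt b|^2\le|a-b|$,
\[
\|u-U_wu\|_4^4\le E|u(x)-u(x')|^4\le E|f(x)-f(x')|^2\le2(1-w^{2d})\le4d\delta .
\]
We now argue as in \cite[Theorem 11]{EI}. With $\zeta=\frac{1-z}{1+z}$, the function $\varphi(z)=\frac{1-\zeta^{3/2}}{1+\zeta^{3/2}}$ maps $\Omega$ conformally onto the unit disc and fixes $0$. If $\psi$ is a $D$-tail and $v$ is a polynomial, then $z\mapsto E[\psi U_zv]$ vanishes to order greater than $D$ at $0$ and is bounded by $\|\psi\|_{4/3}\|v\|_4$ on $\Omega$. The Schwarz lemma gives
\[
|E[\psi U_wv]|\le\varphi(w)^D\|\psi\|_{4/3}\|v\|_4\le e^{-D(\delta/2)^{3/2}}\|\psi\|_{4/3}\|v\|_4 .
\]
By density this also holds for $v=u$. By duality, $U_wu$ is within $e^{-D(\delta/2)^{3/2}}$ in $L^4$ of a real polynomial $g$ of degree at most $D$. Take $\delta=(\epsilon/6)^4/(4d)$ and $D=(2/\delta)^{3/2}\ln(6/\epsilon)$. Then $\|u-g\|_4\le\epsilon/3$, so $\|f-g^2\|\le\|u-g\|_4\|u+g\|_4\le\epsilon$.
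\end{proof}

\section{From a phase to a non-negative polynomial}\label{base}
\begin{theorem}\label{threequarters}
Suppose there is an $(S,T,\epsilon)$-phase in $n$ variables with $T\ge1$ and $\epsilon T^2\le10^{-6}$. Let $M=\lceil100T^2\rceil$. Then there is a non-negative polynomial $f$ of degree at most $2S$ in $Mn$ variables with $\rho_T(f)\le3/4$.
\end{theorem}

\subsection{Construction of $f$}
Take copies $\Theta_1,\dots,\Theta_M$ of the phase and let $z_j=e^{i\Theta_j}$. By (P2), there are polynomials $p_j,r_j$ of degree at most $S$ on block $j$ with $|z_j-p_j|\le r_j$ and $\|r_j\|\le\epsilon$. Define
\[
F=\frac1M\Big|\sum_jz_j\Big|^2=1+\frac1M\sum_{j\ne k}z_j\bar z_k,\qquad
f=1+\frac1M\sum_{j\ne k}\big(p_j\bar p_k+r_j+r_k+r_jr_k\big).
\]
The polynomial $f$ is real. Since $|z_j\bar z_k-p_j\bar p_k|\le r_j+r_k+r_jr_k$, we have $f\ge F\ge0$ and $\|f-F\|\le6M\epsilon$. Also $M\epsilon\le1.01\cdot10^{-4}$. If the $z_j$ were uniform on the circle, $E[F^2]$ would be $2-1/M$. Thus (P1) gives
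\[
\|f\|^2\ge\|F\|^2\ge(1-\epsilon)^M(2-1/M)\ge1.4^2 .
\]

\subsection{Analysis of $f$}
Let $E_j$ denote integration over block $j$ and let $L_j=Id-E_j$.

\begin{lemma}\label{peel}
Let $v$ be a vector of real polynomials of degree at most $T$, and let $a$ be a function with $|a|\le1$ which does not depend on block $j$. Then
$\big|E[az_j(|v|^2-|L_jv|^2)]\big|\le3\epsilon\|v\|_4^2$. The same holds with $\bar z_j$ in place of $z_j$.
\end{lemma}
\begin{proof}
Fix the variables outside block $j$. We have $|v|^2-|L_jv|^2=E_jv\cdot(2v-E_jv)$, which is a polynomial of degree at most $T$ in block $j$. Its $L^4$ norm on that block is at most $3(E_j|v|^4)^{1/2}$. By (P3) and H\"older's inequality, its integral against $z_j$ or $\bar z_j$ is at most $3\epsilon(E_j|v|^4)^{1/2}$ in absolute value. Now average over the other variables.
\end{proof}

\begin{proof}[Proof of Theorem \ref{threequarters}]
Let $s=|g|^2\in\Sigma_T$ have norm $1$, where $g$ is a vector of polynomials of degree at most $T$. Then $\|g\|\le\|g\|_4=1$. For $j\neq k$, apply Lemma \ref{peel} to $g$ on block $j$, and then to $L_jg$ on block $k$. As $\|L_jg\|_4\le2$, we obtain
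\[
|E[z_j\bar z_ks]|\le\|L_kL_jg\|^2+15\epsilon .
\]
A Hermite basis polynomial of degree at most $T$ involves at most $T$ blocks, so $\sum_{j\ne k}\|L_kL_jg\|^2\le T^2$. Therefore
\[
\langle f,s\rangle\le\langle F,s\rangle+6M\epsilon\le1+T^2/M+21M\epsilon\le1.02 ,
\]
and $\rho_T(f)\le1.02/1.4<3/4$.
\end{proof}

\section{Constructing phases}\label{phases}
In this section we prove the following theorem.

\begin{theorem}\label{phasesexist}
There is an absolute constant $C$ such that for all $K\ge2$, there is an $(S,T,\epsilon)$-phase in at most $K^C$ variables with $S\ge1$, $KS\le T\le K^C$ and $\epsilon T^2\le10^{-6}$.
\end{theorem}

Our strategy has three parts.
\begin{enumerate}
\item We show that $\omega x$ is a phase with $T/S=1.9/1.82$.
\item We show that adding copies of a phase reduces its error and barely changes $T/S$.
\item We show that substituting copies of a very accurate phase into a wave multiplies $T/S$ by $1.9/1.82$, and that the resulting error is small enough for step 2 to be used again.
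\end{enumerate}

\subsection{A wave in one variable}
It is classical that the behavior of weighted polynomials depends on the power of the weight \cite{MS}. The next two lemmas give the form of this phenomenon which we need.

\begin{lemma}\label{wave1}
For all sufficiently large $\omega$ and all even $N\ge1.8\omega^2$, $\sigma_N(e^{i\omega x})\le e^{-N/100}$.
\end{lemma}
\begin{proof}
Let $k=N/2$. We first bound $|h_k|$ from below on the lines $\operatorname{Im}z=\pm\sqrt k$. For a standard Gaussian $X$,
\[
|\He_k(i\sqrt k)|=\tfrac12E\big[(\sqrt k+X)^k+(\sqrt k-X)^k\big],
\]
and the integrand is non-negative. Restricting to $\sqrt k/2\le X\le\sqrt k/2+1$ and using Stirling's formula,
\[
|h_k(i\sqrt k)|\ge\exp\big((\ln\tfrac32-\tfrac18+\tfrac12-o(1))k\big)\ge e^{0.77k}.
\]
Now let $z=a+i\sqrt k$ with $a\ge0$, and let $\mu_j=\He_j(z)/\He_{j-1}(z)$. Then $\mu_1=z$ and $\mu_{j+1}=z-j/\mu_j$. By induction, $\operatorname{Im}\mu_j\ge\sqrt k$ and $0\le\operatorname{Re}\mu_j\le a$ for all $j\le k$. Hence $\frac{\partial}{\partial a}\ln|\He_k(z)|=k\operatorname{Re}(1/\mu_k)\ge0$. By symmetry, $|h_k(z)|\ge|h_k(i\sqrt k)|$ on both lines.

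The zeros of $h_k$ lie in $[-2\sqrt k,2\sqrt k]$. Comparing distances to each zero, when $|a|\ge5\sqrt k$ the last bound improves by a factor of $(|a|/(5\sqrt k))^k$. So on each line
\[
\int|h_k(z)|^{-2}\,|dz|\le20\sqrt k\,e^{-0.77N}.
\]
Let $G(z)=e^{i\sqrt2\omega z}$, and let $p$ be the polynomial of degree less than $N$ which matches $G$ and $G'$ at the zeros of $h_k$. For real $y$, Hermite's remainder formula gives
\[
G(y)-p(y)=\frac{h_k(y)^2}{2\pi i}\oint\frac{G(z)\,dz}{h_k(z)^2(z-y)},
\]
where the contour consists of the two lines. On them $|z-y|\ge\sqrt k$ and $|G(z)|\le e^{\omega\sqrt N}\le e^{0.75N}$. Taking $y=x/\sqrt2$,
\[
|e^{i\omega x}-p(x/\sqrt2)|\le7e^{-N/50}\,h_k(x/\sqrt2)^2 .
\]
Finally, Cram\'er's inequality \cite[22.14.17]{AS} says that $h_k(y)^2\le1.2e^{y^2/2}$. Thus $E[h_k(x/\sqrt2)^4]\le1.2E[h_k(x/\sqrt2)^2e^{x^2/4}]=1.2\sqrt2$, and the lemma follows.
\end{proof}

\begin{lemma}\label{wave2}
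As $\omega\to\infty$, the $L^{4/3}$ distance from $e^{i\omega x}$ to the $1.9\omega^2$-tails tends to $0$.
\end{lemma}
\begin{proof}
Let $J=1.9\omega^2$. By duality, we must bound $E[ge^{i\omega x}]$ for complex polynomials $g=\sum_{j\le J}b_jh_j(x/\sqrt2)$ with $\|g\|_4\le1$.

Let $\nu=\mathcal N(0,2)$, so that $\sum|b_j|^2=\int|g|^2d\nu$. The three-term recurrence gives $\int x^2|g|^2d\nu\le8(J+1)\int|g|^2d\nu$. Hence at least half of $\int|g|^2d\nu$ comes from $|x|\le4\sqrt{J+1}$. The square of the density of $\nu$ is proportional to the standard Gaussian density, so Cauchy--Schwarz on this interval gives $\sum|b_j|^2=O(J^{1/4})$.

The numbers $a_j=E[h_j(x/\sqrt2)e^{i\omega x}]$ have the generating function
\[
\sum_ja_j\frac{\zeta^j}{\sqrt{j!}}=\exp\Big(-\frac{\zeta^2}4+\frac{i\omega\zeta}{\sqrt2}-\frac{\omega^2}2\Big).
\]
Cauchy's estimate on $|\zeta|=\sqrt j$ gives $|a_j|\le2(j+1)^{1/4}\exp(-(\sqrt2\omega-\sqrt j)^2/4)$. This is $e^{-\Omega(\omega^2)}$ for all $j\le J$, so $\sum_j a_jb_j\to0$ uniformly in $g$.
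\end{proof}

Given $\omega\ge15$, $l\geq1$ and $t\geq1$, let $N(l,t)$ be the largest even integer which is at most $1.81t\kappa(l)\omega^2$. Then
\begin{equation}\label{Nbounds}
N(l,t)\ge1.8t\kappa(l)\omega^2\quad\text{and}\quad N(l,t)+t\kappa(l)\le1.82t\kappa(l)\omega^2 .
\end{equation}

\begin{corollary}\label{start}
For all $\eta>0$ and all sufficiently large $\omega$, $\omega x$ is a $(1.82\omega^2,1.9\omega^2,\eta)$-phase.
\end{corollary}
\begin{proof}
The density in (P1) is $1+2\sum_{l\ge1}e^{-l^2\omega^2/2}\cos l\theta$. For (P2), apply Lemma \ref{wave1} with frequency $l\omega$ and $N=N(l,t)$, and note that $e^{-N/100}\le N^{-11}\le\omega^{-2}t^{-10}$. Lemma \ref{wave2} gives (P3).
\end{proof}

\subsection{Reducing the error}
\begin{lemma}\label{xor}
If $\Theta$ is an $(S,T,\epsilon)$-phase and $k=\lfloor\epsilon^{-1/6}\rfloor\ge6$, then the sum of $k$ copies of $\Theta$ is a $((k+\sqrt k)S,(k-1)T,\epsilon/k^3)$-phase.
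\end{lemma}
\begin{proof}
The convolution of $k$ densities which are within $\epsilon$ of $1$ is within $\epsilon^k$ of $1$. This gives (P1).

For (P2), fix $l,t$ and let $u_j=e^{il\Theta_j}$, $a=t\kappa(l)S$ and $\delta=\epsilon t^{-10}\le k^{-6}$. We use (P2) for $\Theta$ twice. It gives $|u_j-p_j|\le r_j$ in degree $a$ with $\|r_j\|\le\delta$. It also gives $|u_j-p_j'|\le r_j'$ in degree $\sqrt k\,a$ with $\|r_j'\|\le k^{-5}\delta$. We use the better approximation on one block at a time:
\[
p=\prod_jp_j+\sum_j(p_j'-p_j)\prod_{j'\ne j}p_{j'} .
\]
Expanding $\prod_j(p_j+(u_j-p_j))$ shows that $|\prod_j u_j-p|\le r$, where
\[
r=\sum_jr_j'\prod_{j'\ne j}(1+r_{j'})+\sum_{I\subseteq[k],\,|I|\ge2}\ \prod_{j\in I}r_j\prod_{j\notin I}(1+r_j).
\]
Both $p$ and $r$ have degree at most $(k+\sqrt k)a$. Moreover
\[
\|r\|\le(1+\delta)^k(k^{-4}\delta+k^2\delta^2)\le4k^{-4}\delta\le\delta/k^3 .
\]

For (P3), write $e^{i\Theta_j}=\psi_j+\Delta_j$ with $\psi_j$ a $T$-tail and $\|\Delta_j\|_{4/3}\le\epsilon$, and expand the product. The terms with at most one factor $\Delta_j$ are $(k-1)T$-tails. The other terms have total $L^{4/3}$ norm at most $(1+\epsilon)^kk^2\epsilon^2\le\epsilon/k^3$.
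\end{proof}

\subsection{A wave on the torus}
Let $\theta_1,\dots,\theta_m$ be independent uniform angles, and let
\[
y_j=\sqrt2\cos\theta_j,\qquad Z=\frac1{\sqrt m}\sum_jy_j .
\]
We show that $e^{i\omega Z}$ behaves like $e^{i\omega x}$, with the following notion in place of degree.

\begin{definition}
The cost of $\xi\in\mathbb Z^m$ is $\kappa(\xi)=\sum_j\kappa(\xi_j)$. The cost of a trigonometric polynomial is the largest cost of its frequencies. We define $\bar\sigma_N$ in the same way as $\sigma_N$, using trigonometric polynomials of cost at most $N$.
\end{definition}

Part 2 of Proposition \ref{facts} holds for $\bar\sigma$, with the same proof.

\begin{definition}
For $q=\sum_ja_j\He_j$, let $q^*=\sum_ja_j\,j!\,m^{-j/2}e_j(y_1,\dots,y_m)$, where $e_j$ is the $j$th elementary symmetric polynomial.
\end{definition}

The cost of $q^*$ is at most the degree of $q$, and $\|q^*\|\le\|q\|$ by orthogonality.

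\begin{lemma}\label{multilinear}
Fix an even $N\ge64$ and a polynomial $q$ of degree at most $N$. There are trigonometric polynomials $W_m$ of cost at most $N$ such that $|q(Z)-q^*|\le W_m$ and $\|W_m\|\to0$ as $m\to\infty$.
\end{lemma}
\begin{proof}
Let $V=\frac1m\sum_j\cos2\theta_j$ and $\pi_a=m^{-a/2}\sum_jy_j^a$. Then $\pi_1=Z$, $\pi_2=1+V$, and $|\pi_a|\le2^{a/2}m^{-1/2}$ for $a\ge3$. Compare the formal power series
\[
\sum_j\zeta^jm^{-j/2}e_j(y)=\exp\Big(\sum_{a\ge1}\frac{(-1)^{a-1}\pi_a\zeta^a}a\Big),\qquad
\sum_j\frac{\zeta^j\He_j(Z)}{j!}=\exp\Big(\zeta Z-\frac{\zeta^2}2\Big).
\]
Since $|V|\le1$, this gives
\[
|q(Z)-q^*|\le C_{q}\,(|V|+m^{-1/2})(1+|Z|)^{N-2}
\]
with $C_q$ independent of $m$. A bound of the same form holds for $w(z)=1+z^N$.

Fix $\beta\in(0,1/2]$. We claim that there is a $C'$ such that, for all large $m$, both $|q(Z)-q^*|$ and $|w(Z)-w^*|$ are at most $\beta w(Z)+C'V^2$. When $|Z|$ exceeds a large constant, the term $\beta Z^N$ suffices. Otherwise both errors are at most $C''(|V|+m^{-1/2})$ for a constant $C''$, and this is at most $\beta+C'V^2$ by the AM-GM inequality once $m$ is large.

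The claim for $w$ implies $w(Z)\le2w^*+2C'V^2$. Hence $|q(Z)-q^*|\le2\beta w^*+2C'V^2$. The right side has cost at most $N$, since $V^2$ has cost $\kappa(4)=64$. Its norm is at most $2\beta\|w\|+O(C'/m)$. Now let $\beta$ tend to $0$ slowly.
\end{proof}

\begin{lemma}\label{torus}
Let $\omega$ be sufficiently large, and let $m$ be sufficiently large in terms of $\omega$.
\begin{enumerate}
\item $\bar\sigma_N(e^{il\omega Z})\le N^{-11}$ for all $l\ge1$ and all even $N\ge1.8\kappa(l)\omega^2$.
\item There is an $A=A(\omega,m)$ such that for all $l\ge1$, the Fourier coefficients $a_l(\xi)$ of $e^{il\omega Z}$ satisfy $\sum_\xi|a_l(\xi)|\kappa(\xi)^{11}\le A\kappa(l)$.
\end{enumerate}
\end{lemma}
\begin{proof}
For the first statement, suppose first that $N\ge N_0$, where $N_0$ is large in terms of $\omega$ alone. Let $b\ge4$ be the largest even integer with $16^b\le N$. Then $N\le16^{2b}$, and $\kappa(l)\le N$ gives $l\le2b+4\le3b$.

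Split the coordinates into $k=\min(m,4^b)$ groups of size at most $2m/k$, and let $Y$ be the part of $l\omega Z$ coming from one group. If $k=m$ then $|Y|\le3b\omega\sqrt{2/m}$. If $k=4^b$ then Khintchine's inequality gives $\|Y\|_{2b}\le3b\omega\sqrt{8b/4^b}$. In both cases $\|Y\|_{2b}\le16^{-23}b/e$ when $N_0$ and $m$ are large in terms of $\omega$.

The Taylor polynomial of $e^{iY}$ of degree $b-1$ has error at most $Y^b/b!$, and $\|Y^b/b!\|\le16^{-23b}$. These trigonometric polynomials only have frequencies with $\sum_j|\xi_j|\le b$, so they have cost at most $4^b$. Multiplying over the groups gives cost at most $16^b\le N$ and error at most
\[
(1+16^{-23b})^{4^b}-1\le16^{-22b}\le N^{-11}.
\]

Only finitely many pairs $(l,N)$ have $N<N_0$. For each of them, Lemma \ref{wave1} gives $|e^{il\omega x}-p|\le r$ in degree $N$ with $\|r\|\le N^{-11}/2$. Applying Lemma \ref{multilinear} to $p$ and to $r$ gives $|e^{il\omega Z}-p^*|\le r^*+W_m+W_m'$. The right side has norm at most $N^{-11}$ for large $m$.

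For the second statement, let $\lambda=12\ln4$. In the integral defining $a_l(\xi)$, shift the contour by $\pm i\lambda$ in a coordinate where $|\xi_j|$ is largest. For large $m$ this gives
\[
|a_l(\xi)|\le\exp\big(l\omega\sqrt{2/m}\,\sinh\lambda\big)\,4^{-12\|\xi\|_\infty}\le2^l\,4^{-12\|\xi\|_\infty}.
\]
The statement follows because $\kappa(\xi)\le m4^{\|\xi\|_\infty}$, $2^l\le2\kappa(l)$ and $\sum_\xi4^{-\|\xi\|_\infty}<\infty$.
\end{proof}

\subsection{Widening the gap}
\begin{lemma}\label{gadget}
For all $\eta\in(0,1)$ there are $\omega\geq15$, $m$ and $\epsilon>0$ with the following property. If $\Theta_0,\dots,\Theta_m$ are copies of any $(S,T,\epsilon)$-phase and $\vec\Theta=(\Theta_1,\dots,\Theta_m)$, then $\Theta_0+\omega Z(\vec\Theta)$ is a $(1.82\omega^2S,1.9\omega^2T,\eta)$-phase.
\end{lemma}
\begin{proof}
We choose $\omega$ large, then $m$ large, and then $\epsilon$ small. Constants in $O(\epsilon)$ may depend on $\eta,\omega,m$, but not on the phase. We may assume that $m\epsilon\le1/2$. Then by (P1), substituting $\vec\Theta$ for the uniform angles increases $L^q$ norms by at most a factor of $2$. The new function satisfies (P1) because $\Theta_0$ is independent of $\vec\Theta$.

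For (P2), fix $l,t$, let $N=N(l,t)$, and let $v=e^{il\omega Z(\vec\Theta)}$. If $0<\kappa(\xi)\le N$, we apply (P2) with parameter $N/\kappa(\xi)$ to each non-zero coordinate of $\xi$. Part 2 of Proposition \ref{facts} gives
\begin{equation}\label{character}
\sigma_{NS}(e^{i\xi\cdot\vec\Theta})\le2m\epsilon\,(\kappa(\xi)/N)^{10}.
\end{equation}
We claim that $\sigma_{NS}(v)\le\eta t^{-10}/3$. Let $A$ be as in Lemma \ref{torus}. There are two cases.
\begin{enumerate}
\item Suppose $N\ge6A/\eta$. Expand $v$ in its Fourier series. Use \eqref{character} for the terms with $\kappa(\xi)\le N$, and bound the remaining terms in absolute value. Since $N\ge t\kappa(l)$, part 2 of Lemma \ref{torus} gives
\[
\sigma_{NS}(v)\le A\kappa(l)N^{-10}(2m\epsilon+1/N)\le(2mA\epsilon+\eta/6)\,t^{-10}.
\]
\item Suppose $N<6A/\eta$. There are finitely many such pairs $(l,N)$. For each, fix trigonometric polynomials $P,R$ from part 1 of Lemma \ref{torus}, so that $|e^{il\omega Z}-P|\le R$. By \eqref{character}, both $\sigma_{NS}(P(\vec\Theta))$ and $\sigma_{NS}(R(\vec\Theta))$ are $O(\epsilon)$. Part 3 of Proposition \ref{facts} gives
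\[
\sigma_{NS}(v)\le2N^{-11}+O(\epsilon)\le3N^{-11}\le3\omega^{-2}t^{-10}.
\]
\end{enumerate}
This proves the claim when $\omega^2\ge9/\eta$ and $\epsilon$ is small. Multiplying $v$ by $e^{il\Theta_0}$ adds $t\kappa(l)S$ to the degree and at most $2\epsilon t^{-10}$ to the error. By \eqref{Nbounds}, (P2) follows.

For (P3), let $J=1.9\omega^2$. By Lemma \ref{wave2}, there is a $J$-tail $q$ in one variable with $\|e^{i\omega x}-q\|_{4/3}<\eta/4$. We may take $q$ to be a polynomial, since polynomials are dense in $L^{4/3}$ and the Hermite projection onto degree at most $J$ is bounded there. The moments of $Z$ are bounded uniformly in $m$. So the central limit theorem and Lemma \ref{multilinear} give $\|e^{i\omega Z}-q^*\|_{4/3}\le\eta/4$ for large $m$. After substituting $\vec\Theta$, this norm is at most $\eta/2$.

Now replace each $y_j=\sqrt2\cos\Theta_j$ in $q^*$ by $\sqrt2\operatorname{Re}\psi_j$, where $\psi_j$ is the $T$-tail from (P3). As $q^*$ is multilinear and the blocks are independent, this changes it by $O(\epsilon)$ in $L^{4/3}$. Every monomial of $q^*$ has more than $J$ factors, so the result is a $JT$-tail. Multiplying by $e^{i\Theta_0}$ completes the proof.
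\end{proof}

\subsection{Putting the steps together}
\begin{proof}[Proof of Theorem \ref{phasesexist}]
Fix $\eta=10^{-36}$. Suppose we apply Lemma \ref{xor} repeatedly, starting from error $\eta$. The numbers of copies satisfy $k_1=10^6$ and $k_{j+1}\ge\lfloor k_j^{3/2}\rfloor\ge2k_j$. However many steps we take, $T/S$ is multiplied by
\[
\prod_j\frac{k_j-1}{k_j+\sqrt{k_j}}=\prod_j(1-k_j^{-1/2})\ge0.99 .
\]

Define a round as follows. Starting from a phase with error $\eta$, apply Lemma \ref{xor} until the error is at most the $\epsilon$ of Lemma \ref{gadget}, and then apply Lemma \ref{gadget}. The result again has error $\eta$. A round multiplies $S$, $T$ and the number of variables by absolute constants. It multiplies $T/S$ by at least $0.99\cdot1.9/1.82>1.03$.

Start from Corollary \ref{start}. After $O(\log K)$ rounds we have an $(S_*,T_*,\eta)$-phase in $K^{O(1)}$ variables with $2KS_*\le T_*\le K^{O(1)}$. Finally, apply Lemma \ref{xor} until the product $Q$ of the numbers of copies first reaches $T_*^2$. The error is now $\epsilon=\eta Q^{-3}$ and $T\le QT_*$, so $\epsilon T^2\le\eta$. We still have $T\ge KS$. The last step uses at most $(T_*^6/\eta)^{1/6}$ copies, so $Q\le10^6T_*^3=K^{O(1)}$.
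\end{proof}

\section{Making the correlation exponentially small}\label{product}
Let $f^{\otimes k}$ be the product of $k$ copies of $f$. A sum of squares may spread its degree unevenly over the blocks, but it cannot have high degree on many blocks in any one monomial. The next lemma uses this in the manner of Sherstov's direct product theorems \cite{Sherstov}.

\begin{lemma}\label{direct}
Let $f$ be a non-zero non-negative polynomial and let $\rho=\rho_T(f)$. For all $k\geq1$,
\[
\rho_T(f^{\otimes k})\le\rho^k\qquad\text{and}\qquad\rho_{kT/2}(f^{\otimes k})\le(64\rho)^{k/2}.
\]
\end{lemma}
\begin{proof}
Assume $\|f\|=1$ and let $s_0$ be the nearest point to $f$ in $\Sigma_T$. Then $\|s_0\|=\rho>0$, and $E[fg^2]\le E[s_0g^2]$ whenever $g$ has degree at most $T$. Let $\Pi$ be the projection onto polynomials of degree at most $T$ which is orthogonal for the inner product $E[s_0gg']$. For every real polynomial $g$ on one block,
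\[
E[f(\Pi g)^2]\le E[s_0(\Pi g)^2]\le E[s_0g^2],\qquad\text{and hence}\qquad E[f(g-\Pi g)^2]\le E[2(f+s_0)g^2].
\]
For $I\subseteq[k]$, let $\Pi_I$ act as $Id-\Pi$ on the blocks in $I$ and as $\Pi$ on the others. Let $w_I$ be the product of $2(f+s_0)$ on the blocks in $I$ and $s_0$ on the others. Inequalities between positive semidefinite forms are preserved by tensor products, so for every real polynomial $g$ on the $k$ blocks,
\[
E[f^{\otimes k}(\Pi_Ig)^2]\le E[w_Ig^2],\qquad\|w_I\|\le4^{|I|}\rho^{k-|I|}.
\]
We have $g=\sum_I\Pi_Ig$. If $I\ne\emptyset$ and $\deg g\le|I|T$ then $\Pi_Ig=0$, because every monomial of $g$ has degree at most $T$ on some block of $I$.

If $\deg g\le T$, only $I=\emptyset$ contributes. Summing over the squares in $s\in\Sigma_T$ gives $\langle f^{\otimes k},s\rangle\le\langle w_\emptyset,s\rangle\le\rho^k\|s\|$. If $\deg g\le kT/2$, only sets with $|I|<k/2$ contribute, and $g^2\le2^k\sum_I(\Pi_Ig)^2$. Thus for $s\in\Sigma_{kT/2}$,
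\[
\langle f^{\otimes k},s\rangle\le2^k\sum_{|I|<k/2}\langle w_I,s\rangle\le4^k(4\rho)^{k/2}\|s\|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
Apply Theorem \ref{phasesexist} with $100K$ in place of $K$, and then apply Theorem \ref{threequarters}. This gives a non-negative $f_1$ of degree at most $2S$ in $K^{O(1)}$ variables with $\rho_T(f_1)\le3/4$, where $100KS\le T\le K^{O(1)}$. By Lemma \ref{direct}, $f_2=f_1^{\otimes20}$ has $\rho_T(f_2)\le(3/4)^{20}<1/256$.

If $d<20S$, the theorem holds with $f=1$ once $C$ is large. Otherwise let $k=\lfloor d/(20S)\rfloor\ge d/(40S)$ and $f=f_2^{\otimes k}$. This polynomial has degree at most $2d$ and $K^{O(1)}d$ variables. Since $kT/2\ge Kd$, Lemma \ref{direct} gives $\rho_{Kd}(f)\le2^{-k}\le2^{-d/(40S)}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
For the first statement, Theorem \ref{main} with $K=2$ and Theorem \ref{upper} show that the infimum of $\rho_d(f)$ is $e^{-\Theta(d)}$ for large $d$. For each of the remaining $d\ge2$, it is less than $1$ because there is a non-negative quartic which is not a sum of squares \cite{Hilbert}. For the second statement, take $c=1/(2C)$ and $K=d^{c}$ in Theorem \ref{main}, which gives $\rho_{d^{1+c}}(f)\le2e^{-\sqrt d}$, and use Theorem \ref{upper}.
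\end{proof}

Potechin and Yang also asked whether their testing problem becomes easier when the distance parameter $\epsilon$ is close to $1$. We can now locate the transition. The input is a polynomial of degree at most $2d$ and norm at most $1$, observed at Gaussian samples. The tester must always accept sums of squares. It must reject, with probability $2/3$, inputs of norm $1$ which are more than $\epsilon$ away from $\Sigma_d$.

\begin{corollary}
There is an absolute constant $c'>0$ such that the following holds for all $d\ge2$ and $\delta>0$. If $\epsilon\le1-e^{-c'd}$, then $n^{d/2-\delta}$ samples are necessary for all large $n$. If $\epsilon\ge1-81^{-d}/8$, then $O(81^d)$ samples suffice for all $n$.
\end{corollary}
\begin{proof}
For the lower bound, we use the argument of \cite{PY} with a polynomial $f$ from Corollary \ref{cor}, padded with unused variables. Given at most $n^{d/2-\delta}$ samples $x^{(j)}$, by \cite[Theorem 1.2]{PY} there is with high probability a $g$ of degree at most $d$ with $g(x^{(j)})=\sqrt{f(x^{(j)})}$ and $\|g\|^2=O(n^{-d}\sum_jf(x^{(j)}))=o(1)$. Then $\|g^2\|\le3^d\|g\|^2\le1$, so the tester must accept.

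For the upper bound, reject when a sample is negative. Let $f$ have norm $1$ and be more than $\epsilon$ away from $\Sigma_d$. Since non-negative constants lie in $\Sigma_d$, we have $E[f]\le9^{-d}/2$. The proof of Theorem \ref{upper} gives $\|f\|_1\ge9^{-d}$, so the negative part of $f$ has mean at least $9^{-d}/4$. By Cauchy--Schwarz, $f$ is negative with probability at least $81^{-d}/16$.
\end{proof}

\section{Future Work}
We have found the order of the exponent in the smallest possible correlation between a non-negative polynomial and the sums of squares of the same degree. We have also shown that the degree needed to repair this correlation is polynomially larger than $d$. Several questions remain.
\begin{enumerate}
\item Our constant $c$ is very small. Is $3/2$ the correct exponent in Corollary \ref{cor}?
\item What is the best constant in the rate $e^{-\Theta(d)}$, and what is the largest distance for quartics?
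\item Our examples use a number of variables proportional to $d$. How small can the correlation be when the number of variables is fixed and $d$ grows?
\end{enumerate}

\end{document}
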